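\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,array}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\tih}{\tilde{\mathbf{h}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Null}{\operatorname{Null}}
\newcommand{\Range}{\operatorname{Range}}
\newcommand{\TC}{\operatorname{TC}}

\begin{document}

\title{Short Convergence Proofs for Nonlinear Programming Methods in Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give short, self-contained proofs of the three local convergence theorems of Matei and Baras for distributed, non-convex optimization with equality constraints. The two theorems on Lagrangian methods follow from one sum-of-squares identity, obtained by adding a small multiple of the Hessian of the Lagrangian to the Euclidean inner product. For the method of multipliers we use coordinates in which the constraints are linear. All subproblems are then strongly convex on the same ball, and the rate can be read from their stationarity equation. The argument needs no upper bound on the penalty parameter, so it also gives the superlinear rate that the original analysis did not reach.
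\end{abstract}

\section{Introduction}

In distributed optimization, a network of agents minimizes a sum of costs, although each agent knows only its own data and communicates only with its neighbors. A common approach gives every agent a copy of the decision variable and requires neighboring copies to agree. These agreement constraints are redundant, so their Lagrange multipliers are not unique.

Convex problems have been treated by subgradient methods \cite{NO}, by the alternating direction method of multipliers \cite{Shi}, and by primal-dual gradient methods \cite{AS}. For non-convex problems with local equality constraints, Matei and Baras \cite{MB} prove local convergence of two Lagrangian methods (their Theorems 5.1 and 5.2) and of a method of multipliers (their Theorem 6.1). They adapt the classical arguments of \cite[Section 4.4]{Ber99} and \cite[Section 2.2]{Ber82}. Later algorithms for such problems include an asynchronous method of multipliers \cite{Farina} and a design based on feedback linearization \cite{Ren}.

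Other proofs are available for related statements. For strongly convex costs and affine constraints, \cite{QL} analyzes the Lagrangian method by a Lyapunov function with a cross term and a Schur complement estimate, while \cite{AS} gives a short proof that passes through an incremental form of the iteration. For the method of multipliers, \cite{FS,IKS} obtain linear and superlinear rates without constraint qualifications, for sufficiently large penalties. To our knowledge, the simplest existing route to the full statements of \cite{MB}, including the explicit penalty threshold and rate, is to discard the redundant multipliers and then follow the classical proofs. Table \ref{tab} compares the steps of those proofs with ours.

\begin{table}[ht]
\centering\footnotesize
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{3cm}|p{7cm}|p{4.6cm}|}
\hline
\textbf{Task} & \textbf{Approach of \cite{MB,Ber99,Ber82}} & \textbf{This paper}\\ \hline
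Lagrangian methods & locate the complex eigenvalues of a nonsymmetric Jacobian, bound a spectral radius, construct a norm for each step-size & the identity \eqref{eq:sos}, in one explicit norm\\ \hline
Method of multipliers: subproblems & implicit function theorem along a compact set of parameters, uniform bounds on inverse Jacobians, integration of the derivatives & minimize a strongly convex function on a ball\\ \hline
Method of multipliers: rate & differentiate the multiplier map, derive an integral formula, control the spectrum of the integrand uniformly & multiply the stationarity equation by a fixed matrix\\ \hline
\end{tabular}
\caption{Steps in the convergence proofs}
\label{tab}
\end{table}

In this paper we prove all three theorems of \cite{MB} without quoting any convergence result. Two details in the printed statement of the third theorem need correction, as Remark \ref{rem:statement} explains. Apart from elementary calculus and linear algebra, our only tool is the inverse function theorem, used once: a $C^2$ map of $\R^d$ with invertible derivative at a point is a $C^2$ diffeomorphism between neighborhoods of that point and of its image.

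The proofs have three ingredients, each with antecedents. The first, confining the multipliers to the range of the constraints, is known. It is used in \cite{Shi,AS}, it appears in \cite{MB} through a projection operator, and the rank argument behind it is in \cite{MB} and \cite[Lemma 1]{Ren}. The second is an inner product built from the Hessian of the Lagrangian. It is related to the cross term of \cite{QL}, to the use of the payoff inside a Lyapunov function in \cite{Seung}, and to the inner products for saddle point matrices in \cite{LP}. The present choice leaves no cross term to estimate. The third is the standard local normal form of a submersion. Treating constraint values as variables also underlies the primal functional of \cite{Ber82} and the design of \cite{Ren}. Here it makes the subproblems convex. Our contribution is the resulting proof. In particular, superlinear convergence without regularity is already known from \cite{FS,IKS}.

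Section \ref{sec:problem} describes the problem and Section \ref{sec:main} the algorithms. Section \ref{sec:equiv} removes the redundancy and makes the constraints linear. Sections \ref{sec:lag} and \ref{sec:mm} contain the convergence theorems, which are proved in the Appendix.

\emph{Notations and definitions}: A prime denotes a transpose or an adjoint, $\|\cdot\|$ is the Euclidean norm or the operator norm it induces, and $\one\otimes x=(x,\ldots,x)$. The closed ball with center $x$ and radius $\varepsilon$ is $\mathcal{B}(x;\varepsilon)$. The tangent cone $\TC(x,\Omega)$ consists of the vectors $z$ for which $\Omega$ contains a curve $x+tz+o(t)$, $t\downarrow0$. A set is an \emph{attractor} of an iteration if the distance from the iterates to the set tends to zero whenever it is small enough initially. Errors converge \emph{linearly} if they are bounded by $C\theta^k$ with $0<\theta<1$.

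\section{Problem description}
\label{sec:problem}

\subsection{Communication model}

The agents are the $N$ nodes of a connected, undirected graph. Each of the $\bar N$ ordered pairs $(i,j)$ of neighbors has a weight $s_{ij}>0$. For $\bx=(x_1,\ldots,x_N)\in\R^{nN}$, let $\bS\bx\in\R^{n\bar N}$ be the vector with blocks $s_{ij}(x_i-x_j)$. By connectedness, and then by taking orthogonal complements,
\begin{equation}
\label{eq:S}
\Null(\bS)=\{\one\otimes x\mid x\in\R^n\},\qquad
\Range(\bS')=\Big\{\bx\ \Big|\ \sum_i x_i=0\Big\}.
\end{equation}

\subsection{Optimization model}

Agent $i$ holds two functions $f_i,h_i:\R^n\to\R$, and together the agents must solve
\[
(\texttt{P}_1)\qquad \min\ \sum_{i=1}^N f_i(x)\quad\text{subject to}\quad
x\in\Omega=\{x\mid h_1(x)=\cdots=h_N(x)=0\}.
\]
The following hypotheses, which are those of \cite{MB}, are in force throughout.

\begin{assumption}
\label{ass}
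The functions $f_i$ and $h_i$ are of class $C^2$. The point $x^*$ is a local minimizer of $(\texttt{P}_1)$ at which the gradients $\nabla h_i(x^*)$ are linearly independent, and $\psi^*$ is its Lagrange multiplier:
\[
\sum_{i=1}^N\big(\nabla f_i(x^*)+\psi_i^*\nabla h_i(x^*)\big)=0.
\]
\end{assumption}

\section{Main results}
\label{sec:main}

\subsection{Distributed algorithms}

Put $\bF(\bx)=\sum_i f_i(x_i)$, $\bh(\bx)=(h_1(x_1),\ldots,h_N(x_N))$ and $\tih(\bx)=(\bh(\bx),\bS\bx)$. For $\eta=(\mu,\lambda)\in\R^N\times\R^{n\bar N}$ and $c\ge0$, the augmented Lagrangian is
\[
\Lag_c(\bx,\eta)=\bF(\bx)+\eta'\tih(\bx)+\frac c2\|\tih(\bx)\|^2 .
\]
The Lagrangian method with step-size $\alpha>0$ is
\begin{equation}
\label{eq:A12}
\bx_{k+1}=\bx_k-\alpha\nabla_{\bx}\Lag_c(\bx_k,\eta_k),\qquad
\eta_{k+1}=\eta_k+\alpha\tih(\bx_k).
\end{equation}
It is called Algorithm $(\texttt{A}_1)$ if $c=0$ and Algorithm $(\texttt{A}_2)$ if $c>0$. Algorithm $(\texttt{A}_3)$ is the method of multipliers with penalties $c_k>0$:
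\begin{equation}
\label{eq:A3}
\bx_k=\operatorname*{arg\,min}_{\bx\in\mathcal{B}(\bx^*;\varepsilon)}\Lag_{c_k}(\bx,\eta_k),\qquad
\eta_{k+1}=\eta_k+c_k\tih(\bx_k),
\end{equation}
where $\bx^*=\one\otimes x^*$.

\subsection{Considerations on the algorithms and the theorems}

An agent can evaluate its blocks of $\nabla_{\bx}\Lag_c$ and $\tih$ from its own data and those of its neighbors. This makes \eqref{eq:A12} distributed, and also \eqref{eq:A3} when gradient descent is used for the subproblems. As in \cite[Theorem 6.1]{MB}, we analyze \eqref{eq:A3} with exact minimization near $\bx^*$.

Our Theorem \ref{thm:lag} contains Theorems 5.1 and 5.2 of \cite{MB}, with a region of attraction that does not depend on $\alpha$. Our Theorem \ref{thm:mm} contains the corrected Theorem 6.1 of \cite{MB}, and allows $c_k\to\infty$.

\section{An equivalent optimization problem with linear equality constraints}
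\label{sec:equiv}

The function $\Lag_c$ is the augmented Lagrangian of
\[
(\texttt{P}_2)\qquad \min\ \bF(\bx)\quad\text{subject to}\quad
\bx\in\boldsymbol{\Omega}=\{\bx\mid\tih(\bx)=0\}.
\]
By \eqref{eq:S}, the map $x\mapsto\one\otimes x$ identifies the feasible sets and costs of $(\texttt{P}_1)$ and $(\texttt{P}_2)$, hence also their local minimizers and tangent cones.

All values of $\tih$ lie in the subspace
\[
Y=\R^N\times\Range(\bS).
\]
Let $T$ be the orthogonal projection onto $Y$. Then $T\tih=\tih$ and $\Lag_c(\bx,\eta)=\Lag_c(\bx,T\eta)$. Consequently, \emph{if $(\bx_k,\eta_k)$ satisfies \eqref{eq:A12} or \eqref{eq:A3}, then so does $(\bx_k,T\eta_k)$.} We therefore regard $\tih$ as a map into $Y$, and write $A:\R^{nN}\to Y$ for its derivative at $\bx^*$. The adjoint $A':Y\to\R^{nN}$ is $A'(\mu,\lambda)=\nabla\bh(\bx^*)\mu+\bS'\lambda$, where $\nabla\bh(\bx^*)\mu$ has blocks $\mu_i\nabla h_i(x^*)$.

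\begin{proposition}
\label{pro:chart}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(a)] The map $A'$ is injective on $Y$.
\item[(b)] Exactly one $\eta^*=(\mu^*,\lambda^*)\in Y$ satisfies $\nabla_{\bx}\Lag_0(\bx^*,\eta^*)=0$, and $\mu^*=\psi^*$.
\item[(c)] There is a $C^2$ diffeomorphism $\phi$ from a neighborhood of $0\in\R^{nN}$ onto a neighborhood of $\bx^*$ such that
\[
\phi(0)=\bx^*,\qquad D\phi(0)=I,\qquad \tih(\phi(u))=Au .
\]
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
(a) Let $A'(\mu,\lambda)=0$. Summing the blocks and using \eqref{eq:S} gives $\sum_i\mu_i\nabla h_i(x^*)=0$, so $\mu=0$. Then $\lambda\in\Null(\bS')\cap\Range(\bS)=\{0\}$.

(b) The blocks of $\nabla\bF(\bx^*)+\nabla\bh(\bx^*)\psi^*$ sum to zero. By \eqref{eq:S} this vector equals $-\bS'\lambda^*$ for some $\lambda^*$, which we may project onto $\Range(\bS)$. Uniqueness follows from (a).

(c) By (a), $AA'$ is invertible on $Y$. The $C^2$ map
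\[
\Psi(\bx)=\bx-\bx^*+A'(AA')^{-1}\big(\tih(\bx)-A(\bx-\bx^*)\big)
\]
satisfies $\Psi(\bx^*)=0$, $D\Psi(\bx^*)=I$ and $A\Psi=\tih$. Let $\phi$ be its local inverse.
\end{IEEEproof}

In the coordinates $u$, the constraint of $(\texttt{P}_2)$ reads $Au=0$. Both $T$ and $\phi$ belong to the analysis only, and the agents never compute them.

\section{Convergence analysis of the algorithms based on Lagrangian methods}
\label{sec:lag}

\subsection{Supporting results}

Let $H=\nabla^2_{\bx\bx}\Lag_0(\bx^*,\eta^*)$, and put $H_c=H+cA'A$ for every real $c$. Since $\tih(\bx^*)=0$, we have $H_c=\nabla^2_{\bx\bx}\Lag_c(\bx^*,\eta^*)$ for $c\geq0$. The second order sufficient condition is
\begin{equation}
\label{eq:sosc}
z'Hz>0\quad\text{for all nonzero }z\in\TC(\bx^*,\boldsymbol{\Omega}).
\end{equation}
We use it only through the following classical fact (see \cite{Debreu}), whose usual proof we include.

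\begin{proposition}
\label{pro:pd}
If \eqref{eq:sosc} holds, then $H_c\succ0$ for all sufficiently large $c$.
\end{proposition}

\begin{IEEEproof}
Otherwise there are $c_j\to\infty$ and unit vectors $z_j$ with $z_j'Hz_j+c_j\|Az_j\|^2\le0$. A limit point $z$ satisfies $Az=0$ and $z'Hz\le0$. The curve $\phi(tz)=\bx^*+tz+o(t)$ lies in $\boldsymbol{\Omega}$, so $z\in\TC(\bx^*,\boldsymbol{\Omega})$, contrary to \eqref{eq:sosc}.
\end{IEEEproof}

\subsection{Lagrangian methods -- Algorithms $(\texttt{A}_1)$ and $(\texttt{A}_2)$}

Let $d_k$ be the distance from $(\bx_k,\mu_k,\lambda_k)$ to the set $\mathcal{X}=(\bx^*,\mu^*,\lambda^*+\Null(\bS'))$. Thus
\[
d_k^2=\|\bx_k-\bx^*\|^2+\|T\eta_k-\eta^*\|^2 .
\]

\begin{theorem}
\label{thm:lag}
Let Assumption \ref{ass} hold, and let $c\ge0$ satisfy $H_c\succ0$. There are positive constants $\bar\alpha,\sigma,r,C$, with $\sigma\bar\alpha<1$, such that for all $\alpha\in(0,\bar\alpha]$ the iterates of \eqref{eq:A12} satisfy
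\begin{equation}
\label{eq:lin}
d_k\le C(1-\sigma\alpha)^{k/2}d_0\qquad\text{whenever }d_0<r .
\end{equation}
Hence $\mathcal{X}$ is an attractor. Along any sequence of iterates converging to $\mathcal{X}$, the errors $\|\bx_k-\bx^*\|$, $\|\mu_k-\mu^*\|$ and the distance from $\lambda_k$ to $\lambda^*+\Null(\bS')$ converge linearly. In particular, these conclusions hold
\begin{enumerate}
\item[(a)] for Algorithm $(\texttt{A}_1)$, if $H\succ0$;
\item[(b)] for Algorithm $(\texttt{A}_2)$ with any sufficiently large $c$, if \eqref{eq:sosc} holds.
\end{enumerate}
\end{theorem}

To express the hypotheses in terms of $(\texttt{P}_1)$, put $W_i=\nabla^2f_i(x^*)+\psi_i^*\nabla^2h_i(x^*)$ and consider the condition
\begin{equation}
\label{eq:sosc1}
z'\Big(\sum_iW_i\Big)z>0\quad\text{for all nonzero }z\in\TC(x^*,\Omega).
\end{equation}

\begin{corollary}
\label{cor:lag}
Consider either $(\texttt{A}_1)$ with all $W_i\succ0$, or $(\texttt{A}_2)$ with \eqref{eq:sosc1} and $c$ sufficiently large. If $\alpha$ and $d_0$ are small enough, then $x_{i,k}\to x^*$ and $\mu_{i,k}\to\psi_i^*$ linearly for every agent $i$.
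\end{corollary}

\begin{IEEEproof}
We have $\mu^*=\psi^*$, $H=\operatorname{diag}(W_1,\ldots,W_N)$ and $\TC(\bx^*,\boldsymbol{\Omega})=\one\otimes\TC(x^*,\Omega)$. So $H\succ0$ exactly when all $W_i\succ0$, and \eqref{eq:sosc} is equivalent to \eqref{eq:sosc1}. Apply Theorem \ref{thm:lag}.
\end{IEEEproof}

\section{Convergence analysis of the algorithm based on the method of multipliers}
\label{sec:mm}

\subsection{Supporting results}

Fix $\bar c>0$ with $H_{\bar c}\succ0$. By Proposition \ref{pro:chart}(a), $G=AH_{\bar c}^{-1}A'$ is positive definite on $Y$. Define
\[
M=G^{-1}-\bar cI:\ Y\to Y,\qquad R=H_{\bar c}^{-1}A'G^{-1}:\ Y\to\R^{nN}.
\]
The operator $M$ is symmetric. From $AR=I$ and $H_{\bar c}R=A'G^{-1}$ we get the two identities that we shall need:
\begin{equation}
\label{eq:R}
AR=I,\qquad HR=A'M .
\end{equation}
They give $H_cR=A'(M+cI)$, and so $M=(AH_c^{-1}A')^{-1}-cI$ whenever $H_c$ is invertible. In particular $M$ does not depend on $\bar c$.

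The eigenvalues $e_i$ of $M$ satisfy $e_i+\bar c>0$. Therefore
\[
\rho(c)=\|(M+cI)^{-1}M\|=\max_i\frac{|e_i|}{e_i+c},\qquad c\ge\bar c,
\]
is continuous and nonincreasing, with limit $\rho(\infty)=0$. Moreover, $\rho(\bar c)<1$ exactly when $\bar c>\max_i(-2e_i)$. The next result describes one step of \eqref{eq:A3}, uniformly in the penalty.

\begin{proposition}
\label{pro:step}
For every sufficiently small $\varepsilon>0$ there are $\delta,C>0$ and a nondecreasing function $\omega\geq0$, with $\omega(t)\to0$ as $t\to0$, such that the following holds. If $c\ge\bar c$, $v\in Y$ and $\|v\|<\delta c$, then $\Lag_c(\cdot,\eta^*+v)$ has a unique minimizer $\bx$ on $\mathcal{B}(\bx^*;\varepsilon)$. This minimizer and $v^+=v+c\tih(\bx)$ satisfy
\begin{align}
\|\bx-\bx^*\|&\le C\|v\|/c<\varepsilon,\label{eq:primal}\\
\|v^+-(M+cI)^{-1}Mv\|&\le\omega(\|v\|/c)\,\|v\|.\label{eq:dual}
\end{align}
\end{proposition}

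\subsection{Method of multipliers -- Algorithm $(\texttt{A}_3)$}

\begin{theorem}
\label{thm:mm}
Let Assumption \ref{ass} and \eqref{eq:sosc} hold, and let $\bar c>0$ satisfy $H_{\bar c}\succ0$ and $\bar c>\max_i(-2e_i)$. Take $\varepsilon,\delta,C$ from Proposition \ref{pro:step}, and write $v_k=T\eta_k-\eta^*$. There are $\delta_1\in(0,\delta]$ and $\theta\in(0,1)$ such that, if
\[
\|v_0\|<\delta_1c_0\qquad\text{and}\qquad\bar c\le c_k\le c_{k+1}\ \text{ for all }k,
\]
then iteration \eqref{eq:A3} is well defined and
\[
\|v_{k+1}\|\le\theta\|v_k\|,\qquad\|\bx_k-\bx^*\|\le C\|v_k\|/c_k .
\]
Thus $T\eta_k\to\eta^*$ and $\bx_k\to\bx^*$. If $v_k\ne0$ for all $k$ and $c_\infty=\lim_kc_k\le\infty$, then
\begin{equation}
\label{eq:rate}
\limsup_{k\to\infty}\frac{\|v_{k+1}\|}{\|v_k\|}\le\rho(c_\infty)=\max_i\left|\frac{e_i}{e_i+c_\infty}\right| .
\end{equation}
In particular, $v_k\to0$ superlinearly when $c_k\to\infty$.
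\end{theorem}

\begin{corollary}
Let \eqref{eq:sosc1} hold and let $\{c_k\}$ be nondecreasing. If $c_0$ is large enough, and $\varepsilon$ and then $\|T\eta_0-\eta^*\|/c_0$ are small enough, Algorithm $(\texttt{A}_3)$ gives $x_{i,k}\to x^*$ and $\mu_{i,k}\to\psi_i^*$ at least linearly for every agent $i$.
\end{corollary}

\begin{IEEEproof}
As in Corollary \ref{cor:lag}, \eqref{eq:sosc} holds. By Proposition \ref{pro:pd}, and because $M$ is independent of $\bar c$, every large $\bar c$ meets the hypotheses of Theorem \ref{thm:mm}.
\end{IEEEproof}

\begin{remark}
\label{rem:statement}
Theorem 6.1 of \cite{MB} assumes $c_k\le c_{\max}$ and uses the update $\eta_{k+1}=T\eta_k+c_k\tih(\bx_k)$. This update produces the same $\bx_k$ and $T\eta_k$ as \eqref{eq:A3}, with $\eta_k=T\eta_k$ for $k\ge1$, so Theorem \ref{thm:mm} covers it. We have corrected two details of the printed statement.

First, $M$ is defined there by inverting $AH_c^{-1}A'$ on all of $\R^N\times\R^{n\bar N}$. That matrix vanishes on $\{0\}\times\Null(\bS')$, which is nontrivial for $N\ge2$. We take the inverse and the eigenvalues on $Y$.

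Second, the bound \eqref{eq:rate} is printed with $c_{\max}$ in place of $c_\infty$. The two agree if $c_k\to c_{\max}$, but otherwise the printed bound can fail. For example, let $N=n=2$ and $f_i(x)=\|x\|^2/2$, and let $h_i(x)$ be the $i$th coordinate of $x$. Then $H=I$, $M=(AA')^{-1}\succ0$, and $v_{k+1}=(M+c_kI)^{-1}Mv_k$ exactly. Take $c_k=\bar c<c_{\max}$ for all $k$, and let $v_0$ be a small eigenvector for the largest eigenvalue $e$ of $M$. Every ratio in \eqref{eq:rate} then equals $e/(e+\bar c)>\rho(c_{\max})$.
\end{remark}

\appendix

\subsection{Proof for the algorithms based on Lagrangian methods}

\begin{IEEEproof}[Proof of Theorem \ref{thm:lag}]
For $w=(u,v)\in\R^{nN}\times Y$ write $p=H_cu+A'v$. The error $w_k=(\bx_k-\bx^*,T\eta_k-\eta^*)$ has norm $d_k$ and obeys $w_{k+1}=w_k-\alpha\Phi(w_k)$, where
\[
\Phi(w)=\big(\nabla_{\bx}\Lag_c(\bx^*+u,\eta^*+v),\,-\tih(\bx^*+u)\big)=(p,-Au)+o(\|w\|).
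\]
The Hessian of $\Lag_c$ in both variables at $(\bx^*,\eta^*)$ is the symmetric operator $Qw=(p,Au)$. Choose $\gamma>0$ so small that $I+\gamma Q\succ0$ and $H_{c-\gamma}\succ0$. Define the inner product $\langle w,\tilde w\rangle=w'(I+\gamma Q)\tilde w$, with norm $|\cdot|$. Since $u'p-v'Au=u'H_cu$,
\begin{equation}
\label{eq:sos}
\langle w,(p,-Au)\rangle=(u+\gamma p)'p-(v+\gamma Au)'Au=u'H_{c-\gamma}u+\gamma\|p\|^2 .
\end{equation}
This quadratic form is positive definite: it vanishes only if $u=0$ and $A'v=0$, and then $v=0$ by Proposition \ref{pro:chart}(a). Hence there are constants $0<\sigma<K$ and a $|\cdot|$-ball about $0$ on which
\[
\langle w,\Phi(w)\rangle\ge\sigma|w|^2,\qquad|\Phi(w)|\le K|w| .
\]
On this ball, for $0<\alpha\le\bar\alpha=\sigma/K^2$,
\[
|w-\alpha\Phi(w)|^2\le(1-2\sigma\alpha+K^2\alpha^2)|w|^2\le(1-\sigma\alpha)|w|^2 .
\]
So the ball is invariant, and \eqref{eq:lin} follows from the equivalence of $|\cdot|$ and $\|\cdot\|$. If the iterates converge to $\mathcal{X}$, then $w_k$ eventually enters the ball, so $d_k$ converges linearly. Case (a) is $c=0$, and case (b) follows from Proposition \ref{pro:pd}.
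\end{IEEEproof}

\subsection{Proofs for the algorithm based on the method of multipliers}

\begin{IEEEproof}[Proof of Proposition \ref{pro:step}]
Let $\ell(u)=\Lag_0(\phi(u),\eta^*)$, a $C^2$ function that depends on neither $v$ nor $c$. Since $\nabla_{\bx}\Lag_0(\bx^*,\eta^*)=0$ and $D\phi(0)=I$, the chain rule gives $\nabla\ell(0)=0$ and $\nabla^2\ell(0)=H$. Choose $\kappa>0$ and a closed ball $B$ about $0$, inside the domain of $\phi$, on which $\nabla^2\ell+\bar cA'A\succeq\kappa I$. Let $\varepsilon$ be any radius with $\mathcal{B}(\bx^*;\varepsilon)\subset\phi(\operatorname{int}B)$.

In the coordinates $u$, the function to be minimized and its gradient are
\[
q(u)=\Lag_c(\phi(u),\eta^*+v)=\ell(u)+v'Au+\frac c2\|Au\|^2,\qquad
\nabla q(u)=\nabla\ell(u)+A'(v+cAu).
\]
For all $v\in Y$ and $c\ge\bar c$ we have $\nabla^2q\succeq\kappa I$ on $B$. So $q$ has a unique minimizer on $B$, which we now denote by $u$.

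Compare $u$ with $u_0=-Rv/c$, which lies in $B$ if $\delta$ is small. By \eqref{eq:R}, $v+cAu_0=0$, so $\nabla q(u_0)=\nabla\ell(u_0)$. Minimality gives $\nabla q(u)'(u-u_0)\le0$, and therefore
\[
\kappa\|u-u_0\|^2\le\big(\nabla q(u)-\nabla q(u_0)\big)'(u-u_0)\le\|\nabla\ell(u_0)\|\,\|u-u_0\| .
\]
Thus $\|u\|\le\|u_0\|+\|\nabla\ell(u_0)\|/\kappa$. As $\nabla\ell$ and $\phi$ are Lipschitz on $B$, there are constants $C_1,C$, independent of $v$ and $c$, with
\[
\|u\|\le C_1\|v\|/c,\qquad\|\phi(u)-\bx^*\|\le C\|v\|/c .
\]
Decrease $\delta$ so that $C\delta\le\varepsilon$. Then $\bx=\phi(u)$ satisfies \eqref{eq:primal}. It is the unique minimizer over $\phi(B)$, hence also over $\mathcal{B}(\bx^*;\varepsilon)$.

By the choice of $\varepsilon$, $u$ is interior to $B$, so $\nabla q(u)=0$. With $E(u)=\nabla\ell(u)-Hu=o(\|u\|)$ and $v^+=v+cAu$, this equation reads
\[
Hu+A'v^+=-E(u).
\]
Multiplying by $R'$ and using \eqref{eq:R} gives $MAu+v^+=-R'E(u)$. Substituting $Au=(v^+-v)/c$, we obtain
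\[
v^+-(M+cI)^{-1}Mv=-c(M+cI)^{-1}R'E(u).
\]
The operator $c(M+cI)^{-1}=I-(M+cI)^{-1}M$ has norm at most $1+\rho(\bar c)$. Since $\|u\|\le C_1\|v\|/c\le C_1\|v\|/\bar c$, inequality \eqref{eq:dual} holds with $\omega(0)=0$ and
\[
\omega(t)=\frac{(1+\rho(\bar c))\|R\|C_1}{\bar c}\,
\sup\left\{\frac{\|E(z)\|}{\|z\|}\ \Big|\ z\in B,\ 0<\|z\|\le C_1t\right\},\qquad t>0 .
\]
This function is nondecreasing and tends to $0$ with $t$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:mm}]
Since $\rho(\bar c)<1$, we can choose $\delta_1\in(0,\delta]$ and $\theta\in(0,1)$ with $\rho(\bar c)+\omega(\delta_1)\le\theta$. Suppose that $\|v_k\|<\delta_1c_k$, as is the case for $k=0$. Proposition \ref{pro:step}, with $v=v_k$ and $c=c_k$, shows that $\bx_k$ is well defined and that $\|\bx_k-\bx^*\|\le C\|v_k\|/c_k$. Since $v^+=v_{k+1}$, it also gives
\begin{equation}
\label{eq:contr}
\|v_{k+1}\|\le\big(\rho(c_k)+\omega(\|v_k\|/c_k)\big)\|v_k\|\le\theta\|v_k\| .
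\end{equation}
Hence $\|v_{k+1}\|<\delta_1c_{k+1}$, and by induction these bounds hold for all $k$. In particular $v_k\to0$, so $\omega(\|v_k\|/c_k)\to0$, and the first inequality in \eqref{eq:contr} yields \eqref{eq:rate}.
\end{IEEEproof}

\end{document}
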